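\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mL}{\mathbb{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Uniqueness criteria for Zakai equations]{A direct proof of the uniqueness criteria for the space-distribution dependent Zakai equations}
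\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a McKean-Vlasov signal observed in correlated noise, Liu and Qiao showed that uniqueness for a filtered martingale problem implies pathwise uniqueness for the Kushner-Stratonovich and Zakai equations. We give a simpler proof in their setting: the signal coefficients grow linearly, and the observation coefficients are bounded, nondegenerate and independent of the observation. The domain of the martingale problem may be any set of regular functions of at most quadratic growth. The proof uses the total mass of a solution as a probability density. It needs no stopping times, no innovation process and no It\^o formula for quotients.

We also complete the proof of their superposition theorem. The marginals of a weak solution solve a Fokker-Planck equation if the initial measure is non-random or has an integrable second moment; for general random initial measures this is false. Uniqueness for the Fokker-Planck equation, from all initial times and laws, implies uniqueness in law without that restriction.
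\end{abstract}

\maketitle

\section{Introduction}

The coefficients of a McKean-Vlasov stochastic differential equation depend on the law of the solution as well as on its position. When such a process is observed through noise, its filter can be viewed as a random measure on pairs consisting of a point and a distribution. Liu and Qiao \cite{lq} derived the Kushner-Stratonovich and Zakai equations for this filter and studied their uniqueness. They also related the Zakai equation to a Fokker-Planck equation on a space of measures. Other superposition principles of this kind are in \cite{fm,lsz,q}.

Their uniqueness and superposition theorems concern the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X_t&=b_1(t,X_t,\mu_t)\dif t+\sigma_0(t,X_t,\mu_t)\dif W_t+\sigma_1(t,X_t,\mu_t)\dif V_t,\\
\dif Y_t&=b_2(t,X_t,\mu_t)\dif t+\sigma_2(t)\dif V_t,\qquad 0\le t\le T,
\end{aligned}\right.
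\end{equation}
on $\R^n\times\R^m$. Here $(W,V)$ is a $(d+m)$-dimensional Brownian motion on a complete filtered space $(\Omega,\sF,(\sF_t),\mP)$, and $\mu_t$ is the $\mP$-law of $X_t$. The initial values $X_0$ and $Y_0$ are independent, and $\E|X_0|^p<\infty$ for some $p>2$.

The main uniqueness result \cite[Theorems 4.8 and 4.9]{lq} says that if the filtered martingale problem (FMP) of \eqref{sys} has uniqueness, then each filtering equation has only one strong solution. Its proof follows the method of Kurtz and Ocone \cite{ko}, used also in \cite{cc,qd}. The Kushner-Stratonovich equation is treated first, by a stopped Girsanov transformation of the innovation process and a uniqueness theorem for stopped FMPs \cite[Corollary 3.4]{ko}. The Zakai equation is then reduced to it by a second family of stopping times and two It\^o computations for quotients.

We work with the linear equation throughout. The mass $Z$ of a solution $\Sigma$ of the Zakai equation is a positive martingale under the reference measure. The product rule shows that $\Sigma$ itself, without normalization, satisfies the martingale identity of the FMP. By Bayes' rule, this identity says that $(\Sigma/Z,Y)$ solves the FMP under the measure with density $Z_T$. So the FMP determines $\Sigma/Z$, which in turn determines $Z$. We never compute the dynamics of $\Sigma/Z$. This gives both theorems of \cite{lq} at once (Theorem \ref{main}). The domain of the FMP is not specified in \cite{lq}, and we allow any set of regular functions of at most quadratic growth (see Remark \ref{domain}).

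The individual tools are classical. The reference measure method and the exponential form of the mass are in \cite[Chapter 3]{bc}. Passing between the two filtering equations by means of the mass, with the accompanying change of measure, is familiar from \cite{sz,lh}; see also \cite[Section 4]{ma}. The simplification comes from applying this change of measure directly to the martingale identity. Other approaches to uniqueness use different hypotheses. The papers \cite{sz,bkk} treat independent noises, and \cite{lh} relies on uniqueness for an auxiliary forward equation. The duality arguments of \cite{cp,xxy} need spatially regular coefficients, whereas $b_2$ is only measurable here.

For the superposition theorem \cite[Theorem 5.5]{lq} we claim a complete proof, not a shorter one. The printed proof has two gaps, which we close with a moment bound and the standard conditioning argument for martingale problems \cite[Theorem 4.4.2]{ek}. Part (ii) holds as stated. Part (i) holds as stated for non-random initial measures, and for random ones with an integrable second moment. It fails for general random initial measures (Remark \ref{gaps}).

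Section \ref{pre} fixes notation and recalls two rules of stochastic calculus. Section \ref{filt} treats the Zakai equation and the mass of its solutions. Sections \ref{uniq} and \ref{super} contain the two theorems, and Section \ref{con} concludes. No result of \cite{lq} is used.

Repeated indices are summed, and $C$ is a finite constant that may vary from line to line.

\section{Preliminary}\label{pre}

\subsection{Notation}

Let $\cP_2(\R^n)$ be the space of probability measures with $\|\mu\|_2^2:=\int|u|^2\mu(\dif u)<\infty$, with the $2$-Wasserstein metric. Put
\[
E:=\R^n\times\cP_2(\R^n),\qquad \rho(z):=1+|x|^2+\|\mu\|_2^2\quad\text{for } z=(x,\mu)\in E.
\]
The spaces $\cM(E)$ of finite positive measures and $\cP(E)$ of probability measures carry the weak topology. We write $\la\Sigma,F\ra:=\int F\,\dif\Sigma$.

Given a Brownian motion $V$ and a bounded progressive process $a$, set
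\[
\cE_t(a):=\exp\Big(\int_0^ta_r\cdot\dif V_r-\frac12\int_0^t|a_r|^2\dif r\Big).
\]
This positive martingale is the only solution of $\dif Z=Za\cdot\dif V$, $Z_0=1$. For every $q\ge1$ it satisfies $\E[\sup_{t\le T}\cE_t(a)^q\,|\,\sF_0]\le C_q$.

\subsection{Test functions}

We write $\partial_\mu$ for the $L$-derivative \cite[Chapter 5]{cd}. As in \cite{lq}, $C^{2,2}$ consists of the functions $F$ on $E$ with jointly continuous derivatives $\partial_xF$, $\partial_x^2F$, $\partial_\mu F(z)(u)$, $\partial_u\partial_\mu F(z)(u)$ and $\partial^2_\mu F(z)(u,u')$. The function $F$ is in $C_b^{2,2}$ if, in addition, it is uniformly continuous and is bounded together with these derivatives. It is in $\sS$ if $\int(|\partial_\mu F|^2+\|\partial_u\partial_\mu F\|^2)\,\dif\mu$ is bounded on compact subsets of $E$.

We need only the class $\sS_2$ of those $F\in C^{2,2}$ for which
\begin{equation}\label{growth}
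\begin{gathered}
|F|\le C\rho,\qquad |\partial_xF|\le C\sqrt\rho,\qquad |\partial_\mu F(\cdot)(u)|\le C(\sqrt\rho+|u|),\\
\|\partial_x^2F\|+\|\partial_u\partial_\mu F\|\le C.
\end{gathered}
\end{equation}
Since $\partial_\mu\rho(z)(u)=2u$, we have $C_b^{2,2}\cup\{\rho\}\subset\sS_2\subset\sS$.

\subsection{Two standard rules}

The next two lemmas serve only to show that the filter solves the Zakai equation.

\begin{lemma}\label{ito}
Let $\dif X=b\,\dif t+\sigma\,\dif\beta$, where $\beta$ is a Brownian motion and $\E|X_0|^2+\E\int_0^T(|b|^2+\|\sigma\|^2)\dif t<\infty$. Let $\mu_t$ be the law of $X_t$. Then, for $F\in\sS_2$,
\begin{align*}
\dif F(X_t,\mu_t)={}&\partial_xF\cdot\dif X_t+\tfrac12\mathrm{tr}(\partial_x^2F\,\sigma_t\sigma_t^*)\dif t\\
&+\bar\E\big[\partial_\mu F(\bar X_t)\cdot\bar b_t+\tfrac12\mathrm{tr}(\partial_u\partial_\mu F(\bar X_t)\,\bar\sigma_t\bar\sigma_t^*)\big]\dif t.
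\end{align*}
The derivatives are taken at $(X_t,\mu_t)$, and $\bar\E$ integrates an independent copy $(\bar X,\bar b,\bar\sigma)$.
\end{lemma}

\begin{proof}
When $\E\int_0^T\|\sigma\|^4\dif t<\infty$, this is \cite[Proposition 5.102]{cd}, which holds for all $F\in\sS$. In general, replace $\sigma$ by $\sigma1_{\{\|\sigma\|\le k\}}$. The resulting processes satisfy $\E\sup_t|X^k_t-X_t|^2\to0$. A subsequence therefore converges uniformly a.s.\ and is dominated by a square integrable variable. By \eqref{growth} and dominated convergence, every term passes to the limit.
\end{proof}

\begin{lemma}\label{cond}
Let $(W,V)$ be an $(\sF_t)$-Brownian motion and let $Y_0$ be $\sF_0$-measurable. Let $\sY_t$ be the completion of $\sigma(Y_0,V_s:s\le t)$. Let $H$ be progressive with $\sup_t|H_t|\le\zeta\in L^1$, and put $\bar H_t:=\E[H_t|\sY_T]$. Then $\bar H_t=\E[H_t|\sY_t]$, and
\[
\E\Big[\int_0^tH\,\dif V^j\Big|\sY_T\Big]=\int_0^t\bar H\,\dif V^j,\qquad
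\E\Big[\int_0^tH\,\dif W^i\Big|\sY_T\Big]=0.
\]
\end{lemma}

\begin{proof}
The $\sigma$-field $\sF_s$, the increments of $V$ after $s$ and the increments of $W$ after $s$ are independent. This gives the first assertion, and the other two for bounded step processes. The It\^o isometry extends them to bounded $H$. Finally, truncate $H$ at level $k$. The left sides converge in $L^1$ by the Burkholder-Davis-Gundy inequality. The error in $\bar H$ is at most $\E[\zeta1_{\{\zeta>k\}}|\sY_T]\to0$, so the right sides converge in probability.
\end{proof}

\section{The nonlinear filtering problem}\label{filt}

\subsection{The framework}

Throughout, the coefficients of \eqref{sys} are Borel and satisfy:
\begin{enumerate}
\item[$(\mathbf H)$] $|b_1|^2+\|\sigma_0\|^2+\|\sigma_1\|^2\le C\rho$, the matrix $\sigma_2(t)$ is invertible, and $b_2$, $\sigma_2$, $\sigma_2^{-1}$ are bounded.
\end{enumerate}
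We fix a solution $(X,Y)$ with $\E\sup_t|X_t|^2<\infty$. Liu and Qiao also assume a log-Lipschitz condition, which guarantees that one exists. We need it for nothing else.

Put $\xi_t:=(X_t,\mu_t)$, $h:=\sigma_2^{-1}b_2$ and $D:=\sigma_0\sigma_0^*+\sigma_1\sigma_1^*$, and let $\nu$ be the law of $\xi_0$. Define
\begin{align*}
\mL_tF&:=b_1\cdot\partial_xF+\tfrac12\mathrm{tr}(D\,\partial_x^2F)\\
&\qquad+\int\Big(b_1(t,u,\mu)\cdot\partial_\mu F(u)+\tfrac12\mathrm{tr}\big(D(t,u,\mu)\,\partial_u\partial_\mu F(u)\big)\Big)\mu(\dif u),\\
B_tF&:=hF+\sigma_1^*\partial_xF.
\end{align*}
By $(\mathbf H)$ and \eqref{growth}, each $F\in\sS_2$ satisfies
\begin{equation}\label{bound}
|F|+|\mL_tF|+|B_tF|+|\sigma_0^*\partial_xF|\le C\rho.
\end{equation}

The reference measure is $\tilde\mP:=\Gamma_T^{-1}\mP$, where
\[
\Gamma_t:=\exp\Big(\int_0^th(r,\xi_r)\cdot\dif V_r+\frac12\int_0^t|h(r,\xi_r)|^2\dif r\Big).
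\]
It is equivalent to $\mP$ and agrees with $\mP$ on $\sF_0$. Set $\tilde V_t:=V_t+\int_0^th(r,\xi_r)\dif r$. By Girsanov's theorem, $(W,\tilde V)$ is a Brownian motion under $\tilde\mP$, and
\[
\dif Y_t=\sigma_2(t)\dif\tilde V_t,\qquad \dif\Gamma_t=\Gamma_t\,h(t,\xi_t)\cdot\dif\tilde V_t.
\]
In particular, the augmented filtration $(\sF^Y_t)$ of $Y$ is generated by $Y_0$ and $\tilde V$. The filter and the unnormalized filter are given by
\[
\la\Lambda_t,F\ra:=\E[F(\xi_t)|\sF^Y_t],\qquad
\la\tilde\Lambda_t,F\ra:=\tilde\E[\Gamma_tF(\xi_t)|\sF^Y_t].
\]
Bayes' rule gives $\Lambda_t=\tilde\Lambda_t/\la\tilde\Lambda_t,1\ra$. Since $X_0$ and $Y_0$ are independent, $\Lambda_0=\tilde\Lambda_0=\nu$.

\subsection{The space-distribution dependent Zakai equation}

\begin{definition}\label{defz}
A \emph{weak solution} of the Zakai equation consists of a complete filtered space $(\hat\Omega,\hat\sF,(\hat\sF_t),\hat\mP)$, an $m$-dimensional $(\hat\sF_t)$-Brownian motion $\hat V$, and a continuous adapted $\cM(E)$-valued process $\Sigma$ with $\Sigma_0\in\cP(E)$. For all $F\in\sS_2$ and $t\in[0,T]$ we require that, almost surely,
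\begin{equation}\label{zakai}
\la\Sigma_t,F\ra=\la\Sigma_0,F\ra+\int_0^t\la\Sigma_r,\mL_rF\ra\dif r+\int_0^t\la\Sigma_r,B_rF\ra\cdot\dif\hat V_r,
\end{equation}
all terms being well defined and finite. A \emph{strong solution} is a solution on $(\Omega,\sF,(\sF_t^Y),\tilde\mP)$ with $\hat V=\tilde V$ and $\Sigma_0=\nu$.
\end{definition}

In It\^o's formula, $\la\Sigma_t,F\ra$ stands for the continuous version given by the right side of \eqref{zakai}.

\begin{remark}
In \cite{lq} the equations are imposed for all $F\in\sS$, and weak solutions obey a further integrability condition. The initial condition is written there as $\la\Sigma_0,F\ra=\la\nu,F\ra$. This means $\Sigma_0=\nu$, because countably many functions $f(x,\la\mu,\varphi_1\ra,\dots,\la\mu,\varphi_k\ra)$ with $f,\varphi_i\in C_c^\infty$ determine a finite measure on $E$. So every solution in the sense of \cite{lq} is a solution in ours. The same applies to Definition \ref{defks}.
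\end{remark}

\begin{proposition}\label{exist}
The process $\tilde\Lambda$ has a version that is a strong solution of the Zakai equation.
\end{proposition}

\begin{proof}
Under $\tilde\mP$ the drift of $X$ is $b_1-\sigma_1h$, which grows linearly. Hence $\tilde\E\sup_t|X_t|^p<\infty$, and H\"older's inequality gives $\tilde\E\sup_t\Gamma_t\rho(\xi_t)<\infty$. By Lemma \ref{cond}, we may compute all the $\tilde\Lambda_t$ from one regular conditional law of the path $(X,\Gamma)$ given $\sF^Y_T$. This version is continuous by dominated convergence. For $F\in\sS_2$, Lemma \ref{ito} (applied under $\mP$) and the product rule give
\[
\dif\big(\Gamma_tF(\xi_t)\big)=\Gamma_t\,\mL_tF(\xi_t)\dif t+\Gamma_t\,B_tF(\xi_t)\cdot\dif\tilde V_t+\Gamma_t\,(\sigma_0^*\partial_xF)(t,\xi_t)\cdot\dif W_t.
\]
Condition on $\sF_T^Y$. By \eqref{bound} and Lemma \ref{cond}, the result is \eqref{zakai}.
\end{proof}

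We use this version of $\tilde\Lambda$, and its normalization $\Lambda$, from now on. The following lemma removes the need for localization.

\begin{lemma}\label{mass}
Let $\Sigma$ be a weak solution, and put $Z_t:=\la\Sigma_t,1\ra$ and $R_t:=\la\Sigma_t,\rho\ra$. Then $Z$ is a strictly positive martingale, and
\begin{gather}
Z=\cE(a),\qquad a_t:=\la\Sigma_t/Z_t,\,h(t,\cdot)\ra,\label{Z}\\
\hat\E\big[Z_t^2+(R_t/R_0)^2\,\big|\,\hat\sF_0\big]\le C,\qquad t\in[0,T].\label{R}
\end{gather}
\end{lemma}

\begin{proof}
Let $F$ be $1$ or $\rho$. In both cases $|\mL_tF|+|B_tF|\le CF$. With $0/0:=0$, the processes
\[
\alpha_t:=\la\Sigma_t,\mL_tF\ra/\la\Sigma_t,F\ra,\qquad \beta_t:=\la\Sigma_t,B_tF\ra/\la\Sigma_t,F\ra
\]
are therefore bounded. Now \eqref{zakai} reads $\dif\la\Sigma,F\ra=\la\Sigma,F\ra(\alpha\,\dif t+\beta\cdot\dif\hat V)$, so
\[
\la\Sigma_t,F\ra=\la\Sigma_0,F\ra\,e^{\int_0^t\alpha_r\dif r}\,\cE_t(\beta).
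\]
This gives \eqref{R}. For $F=1$ we have $\alpha=0$ and $\beta=a$, which gives \eqref{Z}.
\end{proof}

\section{The pathwise uniqueness for strong solutions}\label{uniq}

We first recall the Kushner-Stratonovich equation and the FMP.

\begin{definition}\label{defks}
A \emph{strong solution of the Kushner-Stratonovich equation} is a continuous $(\sF^Y_t)$-adapted $\cP(E)$-valued process $\Pi$ with $\Pi_0=\nu$ such that, for all $F\in\sS_2$,
\begin{equation}\label{ks}
\dif\la\Pi_t,F\ra=\la\Pi_t,\mL_tF\ra\dif t+c^F_t\cdot(\dif\tilde V_t-a_t\dif t),
\end{equation}
where $a_t:=\la\Pi_t,h(t,\cdot)\ra$ and $c_t^F:=\la\Pi_t,B_tF\ra-\la\Pi_t,F\ra a_t$.
\end{definition}

The generator of $(\xi,Y)$ acts on functions $\Phi(z,y)$ on $E\times\R^m$ by
\begin{equation}\label{gen}
\cL_t\Phi:=\mL_t\Phi+\sigma_2^{lj}(t)\,\partial_{y_l}B_t^j\Phi+\tfrac12(\sigma_2\sigma_2^*)^{lq}(t)\,\partial^2_{y_ly_q}\Phi.
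\end{equation}
Since $\sigma_2h=b_2$, the middle term equals $b_2^l\partial_{y_l}\Phi+\sigma_1^{ij}\sigma_2^{lj}\partial^2_{x_iy_l}\Phi$. Thus \eqref{gen} is the operator of \cite{lq}.

As its domain we fix any set $\mathcal D$ of functions $\Phi$ that are \emph{regular and of at most quadratic growth}, in the following sense:
\begin{itemize}
\item $\Phi$ and the derivatives occurring in \eqref{gen} are jointly continuous;
\item $\Phi(\cdot,y)\in\sS_2$, with the constant in \eqref{growth} independent of $y$;
\item $|\cL_t\Phi(z,y)|\le C\rho(z)$.
\end{itemize}
The constants may depend on $\Phi$.

\begin{definition}\label{fmp}
A continuous $\cP(E)\times\R^m$-valued process $(\Pi,U)$, on a probability space with expectation $\hat\E$, \emph{solves the FMP} if:
\begin{enumerate}
\item[(i)] $\Pi$ is adapted to the augmented filtration $(\sF^U_t)$ of $U$;
\item[(ii)] $\la\Pi_t,\Phi(\cdot,U_t)\ra-\int_0^t\la\Pi_r,\cL_r\Phi(\cdot,U_r)\ra\dif r$ is an $(\sF_t^U)$-martingale for every $\Phi\in\mathcal D$;
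\item[(iii)] $\hat\E\la\Pi_0,\Phi(\cdot,U_0)\ra=\E\,\Phi(\xi_0,Y_0)$ for every bounded Borel $\Phi$.
\end{enumerate}
\emph{Uniqueness holds for the FMP} if, for any two solutions $(\Pi^1,U^1)$, $(\Pi^2,U^2)$ and any $t$, there is one Borel map $\Psi_t:C([0,T],\R^m)\to\cP(E)$ such that $\Pi^i_t=\Psi_t(U^i)$ a.s.\ for $i=1,2$.
\end{definition}

\begin{remark}\label{domain}
These are Definitions 4.5 and 4.7 of \cite{lq}, where the domain is left unspecified. Some growth restriction is necessary: for $\Phi=e^{|y|^4}$ the variable $\Phi(Y_t)$ is not integrable when $t>0$, so even $(\Lambda,Y)$ would violate (ii). Our conditions admit every $\Phi$ of class $C^{2,2}$ in $z$ that is bounded and continuous together with the derivatives in \eqref{gen}.
\end{remark}

\begin{theorem}\label{main}
Assume $(\mathbf H)$, and suppose that uniqueness holds for the FMP with a domain $\mathcal D$ as above. Then:
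\begin{enumerate}
\item[(i)] every strong solution of the Zakai equation is indistinguishable from $\tilde\Lambda$;
\item[(ii)] every strong solution of the Kushner-Stratonovich equation is indistinguishable from $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma$ be a strong solution of the Zakai equation, with $Z$ and $R$ as in Lemma \ref{mass}. Since $R_0=\la\nu,\rho\ra$ is a finite constant, $\sup_t\tilde\E R_t^2<\infty$.

\emph{Step 1: $\Sigma$ satisfies the martingale identity.} Fix $s\le t$ and $A\in\sF^Y_s$. We claim that, for $\Phi\in\mathcal D$,
\begin{equation}\label{key}
\tilde\E\,1_A\Big[\la\Sigma_t,\Phi(\cdot,Y_t)\ra-\la\Sigma_s,\Phi(\cdot,Y_s)\ra-\int_s^t\la\Sigma_r,\cL_r\Phi(\cdot,Y_r)\ra\dif r\Big]=0.
\end{equation}

First let $\Phi=F(z)\varphi(y)$ with $F\in\sS_2$ and $\varphi\in C_c^\infty(\R^m)$. Since $\dif Y=\sigma_2\dif\tilde V$, the product rule shows that $\la\Sigma_r,F\ra\varphi(Y_r)$ has drift
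\[
\la\Sigma_r,\mL_rF\ra\varphi(Y_r)+\sigma_2^{lj}\la\Sigma_r,B^j_rF\ra\partial_l\varphi(Y_r)+\tfrac12(\sigma_2\sigma_2^*)^{lq}\la\Sigma_r,F\ra\partial^2_{lq}\varphi(Y_r).
\]
This is $\la\Sigma_r,\cL_r\Phi(\cdot,Y_r)\ra$. The stochastic integrand is bounded by $CR_r$, so \eqref{key} holds for such products.

For $\Phi\in\mathcal D$, let $\eta_\varepsilon$ be a standard mollifier on $\R^m$. Apply \eqref{key} to the product $\Phi(z,v)\eta_\varepsilon(y-v)$ and integrate over $v\in\R^m$. Fubini's theorem applies because \eqref{bound} holds for $\Phi(\cdot,v)$ uniformly in $v$. The coefficients of $\cL_r$ do not depend on $y$. Integration by parts in $v$ therefore gives \eqref{key} with $\Phi*\eta_\varepsilon$ and $(\cL_r\Phi)*\eta_\varepsilon$ in place of $\Phi$ and $\cL_r\Phi$. Both $\Phi$ and $\cL_r\Phi$ are continuous in $y$ and bounded by $C\rho$, so \eqref{key} follows by dominated convergence as $\varepsilon\to0$.

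\emph{Step 2: Bayes' rule.} Put
\[
\Pi_t:=\Sigma_t/Z_t,\qquad \Q:=Z_T\,\tilde\mP.
\]
By Lemma \ref{mass}, $\Pi$ is continuous and $(\sF_t^Y)$-adapted, and $\Q$ is a probability measure equivalent to $\mP$. Its density with respect to $\tilde\mP$ on $\sF^Y_r$ is $Z_r$. Hence, for $r\ge s$ and Borel $f$ with $|f(z,y)|\le C\rho(z)$,
\[
\E^{\Q}\big[1_A\la\Pi_r,f(\cdot,Y_r)\ra\big]=\tilde\E\big[1_A\la\Sigma_r,f(\cdot,Y_r)\ra\big],
\]
and $\E^\Q\la\Pi_r,\rho\ra=\tilde\E R_r\le C$. So \eqref{key} is exactly condition (ii) of Definition \ref{fmp} for $(\Pi,Y)$ under $\Q$. Condition (iii) holds because $\Pi_0=\nu$, $\Q=\mP$ on $\sF_0^Y$, and $\xi_0$ is independent of $Y_0$. Thus $(\Pi,Y)$ solves the FMP under $\Q$.

\emph{Step 3: proof of (i).} By Proposition \ref{exist}, Steps 1 and 2 also apply to $\tilde\Lambda$, whose normalization is $\Lambda$. Uniqueness for the FMP gives $\Pi_t=\Psi_t(Y)=\Lambda_t$ a.s., since all the measures involved are equivalent. By continuity, $\Pi=\Lambda$. By \eqref{Z}, the mass of a solution is determined by its normalization. Hence $\Sigma$ and $\tilde\Lambda$ have the same mass, and $\Sigma=\tilde\Lambda$.

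\emph{Step 4: proof of (ii).} Now let $\Pi$ be any strong solution of \eqref{ks}, and put $Z:=\cE(a)$, driven by $\tilde V$. In the product rule for $Z\la\Pi,F\ra$, the covariation $Zc^F\cdot a\,\dif t$ cancels the term $-Zc^F\cdot a\,\dif t$. What remains is
\[
\dif\la Z_t\Pi_t,F\ra=\la Z_t\Pi_t,\mL_tF\ra\dif t+\la Z_t\Pi_t,B_tF\ra\cdot\dif\tilde V_t.
\]
So $Z\Pi=\tilde\Lambda$ by (i), and normalizing gives $\Pi=\Lambda$.
\end{proof}

\section{Superposition between the Zakai equation and a Fokker-Planck equation}\label{super}

\subsection{The space-distribution dependent Fokker-Planck equation}

Let $\mathscr G$ be the set of functions
\[
G(\Sigma)=g(\la\Sigma,F_1\ra,\dots,\la\Sigma,F_k\ra),\qquad k\ge1,\quad g\in C_b^2(\R^k),\quad F_i\in C_b^{2,2},
\]
on $\cM(E)$. With the derivatives of $g$ evaluated at the same point, put
\[
\mathbf L_tG(\Sigma):=\partial_ig\,\la\Sigma,\mL_tF_i\ra+\tfrac12\partial^2_{ij}g\,\la\Sigma,B_tF_i\ra\cdot\la\Sigma,B_tF_j\ra.
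\]
Set also
\begin{align*}
\Theta_t(x,\mu):={}&\big(|b_1|+|h|^2+\|\sigma_1\|^2+\|\sigma_0\sigma_0^*\|\big)(t,x,\mu)\\
&+\int\big(|b_1|+\|\sigma_0\sigma_0^*\|+\|\sigma_1\sigma_1^*\|\big)(t,u,\mu)\,\mu(\dif u).
\end{align*}
By $(\mathbf H)$, $\Theta_t\le C\rho$. The following is \cite[Definition 5.4]{lq}.

\begin{definition}\label{deffpe}
A measurable family $(\Xi_t)_{t\in[s,T]}$ of probability measures on $\cM(E)$ is a \emph{weak solution of the Fokker-Planck equation from time $s$} if
\begin{equation}\label{fp1}
\int_s^T\!\!\int\la\Sigma,\Theta_r\ra\,\Xi_r(\dif\Sigma)\,\dif r<\infty
\end{equation}
and, for all $G\in\mathscr G$ and $t\in[s,T]$,
\begin{equation}\label{fp2}
\int G\,\dif\Xi_t=\int G\,\dif\Xi_s+\int_s^t\!\!\int\mathbf L_rG\,\dif\Xi_r\,\dif r.
\end{equation}
Weak solutions are \emph{unique} if, for every $s$, any two weak solutions from time $s$ that agree at time $s$ agree on $[s,T]$.
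\end{definition}

\subsection{The superposition principle}

\begin{theorem}\label{sup}
Assume $(\mathbf H)$.
\begin{enumerate}
\item[(i)] Let $\Sigma$ be a weak solution of the Zakai equation such that $\Sigma_0$ is non-random or, more generally, $\hat\E\la\Sigma_0,\rho\ra<\infty$. Then the laws of $\Sigma_t$, $t\in[0,T]$, form a weak solution of the Fokker-Planck equation.
\item[(ii)] Suppose that weak solutions of the Fokker-Planck equation are unique. Then any two weak solutions of the Zakai equation with the same initial law have the same law on $C([0,T],\cM(E))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We prove a little more.
\begin{enumerate}
\item[$(*)$] If $\hat\E R_0<\infty$, $A\in\hat\sF_s$ and $\hat\mP(A)>0$, then the laws of $\Sigma_t$, $t\ge s$, under $\hat\mP(\cdot|A)$ form a weak solution from time $s$.
\end{enumerate}
By \eqref{R} and the conditional Cauchy-Schwarz inequality,
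\[
\hat\E[R_t+Z_tR_t]\le C\,\hat\E R_0<\infty.
\]
Since $\Theta_t\le C\rho$, this gives \eqref{fp1}. For $F\in C_b^{2,2}$ we have $|B_tF|^2\le C\rho$, and hence $|\la\Sigma_t,B_tF\ra|^2\le CZ_tR_t$. So in It\^o's formula
\[
\dif G(\Sigma_t)=\mathbf L_tG(\Sigma_t)\dif t+\partial_ig\,\la\Sigma_t,B_tF_i\ra\cdot\dif\hat V_t
\]
the drift is integrable and the stochastic integral is a square integrable martingale. Integrating over $[s,t]$ and taking expectations on $A$ gives \eqref{fp2}. This proves $(*)$. Part (i) is the case $s=0$, $A=\hat\Omega$; recall that $R_0$ is finite by Definition \ref{defz}.

(ii) Let $\Sigma^1,\Sigma^2$ be weak solutions under $\hat\mP^1,\hat\mP^2$ with the same initial law. We may assume that $\hat\E^iR^i_0<\infty$. Indeed, $1\le R_0^i<\infty$, so we can replace $\hat\mP^i$ by the equivalent measure $(c/R_0^i)\hat\mP^i$. The normalizing constant $c$ is the same for both solutions. The density is measurable at time $0$, so both remain weak solutions. The original path laws are recovered by multiplying by the same functional $\la\Sigma_0,\rho\ra/c$.

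Fix $0=t_0<t_1<\dots<t_{k+1}\le T$. Suppose that the law of $(\Sigma^i_{t_0},\dots,\Sigma^i_{t_k})$ does not depend on $i$, which is true for $k=0$. For a Borel set $S$, the events
\[
A^i:=\{(\Sigma^i_{t_0},\dots,\Sigma^i_{t_k})\in S\}
\]
have the same probability. If it is positive, then by $(*)$ the laws of $\Sigma_t^i$ given $A^i$ form two weak solutions from time $t_k$. They agree at $t_k$, and therefore at $t_{k+1}$. Hence the law of $(\Sigma^i_{t_0},\dots,\Sigma^i_{t_{k+1}})$ does not depend on $i$. By induction the finite-dimensional distributions coincide, and these determine the law of a continuous process.
\end{proof}

Proposition \ref{exist} and Theorem \ref{sup}(i) give the existence statement of \cite{lq}.

\begin{corollary}
In the setting of Section \ref{filt}, the $\tilde\mP$-laws of $\tilde\Lambda_t$ form a weak solution of the Fokker-Planck equation starting from $\delta_\nu$.
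\end{corollary}

\begin{remark}\label{gaps}
The proof of (i) in \cite{lq} deduces \eqref{fp1} from the almost sure finiteness of $\int_0^T\la\Sigma_r,\Theta_r\ra\dif r$. For a random initial measure the conclusion can fail. Take $n=d=m=1$, $b_1=x$, $\sigma_0=\sigma_1=b_2=0$ and $\sigma_2=1$. Let $\zeta$ be an $\hat\sF_0$-measurable Cauchy variable, and let $\Sigma_t$ be the unit mass at $(e^t\zeta,\delta_0)$. Then \eqref{zakai} holds for all $F\in\sS$, and $\Sigma$ is a weak solution in the sense of \cite{lq}. But $\la\Sigma_t,\Theta_t\ra=e^t|\zeta|$, so \eqref{fp1} fails.

The proof of (ii) in \cite{lq} takes for granted that different path laws have different one-time marginals. The induction above, which is the argument of Stroock and Varadhan (see \cite[Theorem 4.4.2]{ek}), replaces that step.
\end{remark}

\section{Conclusion}\label{con}

Under $(\mathbf H)$, the mass and the second moment of any solution of the Zakai equation solve scalar linear equations with bounded coefficients. The mass is therefore a probability density, under which the normalized solution solves the FMP. This reduces pathwise uniqueness for both filtering equations to uniqueness for the FMP, with no localization. The second moment, when it is initially integrable, supplies the integrability required by the superposition principle.

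\end{document}
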